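# THE WORST-CASE GAIN OF ALTERNATING ITERATIVE METHODS FOR SECTORIAL M-MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Climent, Perea, Tortosa, and Zamora [Mathematics of Computation 73:691–717 (2004)] proved that a global iteration alternating $q$ nonnegative splittings of a monotone matrix is at least as fast as the best of its $q$ stages. This guarantee does not improve as $q$ grows. In this paper the worst case is determined, up to absolute constants, for nonsingular M-matrices whose numerical range lies in the sector $|\arg\zeta|\le\varphi<\pi/2$. If the stages have convergence factors at most $1-t_1,\dots,1-t_q$, then the smallest possible value of one minus the convergence factor of the alternating method is of order $\min\{1,(\sum_j t_j^{1/\gamma})^{\gamma}\}$, where $\gamma=1-2\varphi/\pi$. The constants do not depend on $q$, on $\varphi$, or on the size of the matrix. Regular splittings of fractional difference matrices attain this order. Bounds for the parallel Models A, 1, and 2 with scalar weighting matrices are also obtained.

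## 1. Introduction

Consider a real linear system

$$Ax=b, \tag{1}$$

where $A$ is a nonsingular $n\times n$ matrix, and suppose that several splittings

$$A=M_j-N_j,\qquad j=1,2,\dots,q, \tag{2}$$

are available. A global iteration of the alternating method runs through them in order and makes $\mu_j\ge1$ steps with the $j$th one. This gives a stationary scheme $x^{(k+1)}=Tx^{(k)}+c$ with

$$T=T_qT_{q-1}\cdots T_1,\qquad T_j=(M_j^{-1}N_j)^{\mu_j}. \tag{3}$$

We call $\delta(T)=1-\rho(T)$ the **gap** of $T$, where $\rho$ denotes the spectral radius. For a slowly convergent scheme, the asymptotic number of iterations per digit of accuracy is nearly proportional to $1/\delta(T)$.

For a monotone matrix and two regular splittings, Benzi and Szyld [1, Theorem 4.1] prove that

$$\delta(T)\ge\max_{1\le j\le q}\delta(T_j). \tag{4}$$

Climent, Perea, Tortosa, and Zamora [4, Corollary 1] obtain (4) for any number of nonnegative splittings. Later work carries the same inequality to singular systems and to other classes of splittings. See, for example, Nandi, Sahoo, and Mishra [8, Theorem 4.3] and Shekhar and Sharma [11, Theorem 3.15].

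The cost of a global iteration grows with $q$, but the right-hand side of (4) need not. If all the $T_j$ coincide and their gap is very small, the gaps nearly add. On the other hand, for every $q$ there are M-matrices and regular splittings with equal gaps for which (4) is an equality (Example 1). So it is natural to ask which property of $A$ forces the gaps to accumulate, and according to what law. To our knowledge this question has not been considered.

We answer it for M-matrices. Assume that the numerical range of a nonsingular M-matrix $A$ lies in the sector $|\arg\zeta|\le\varphi<\pi/2$, and put

$$\gamma=1-\frac{2\varphi}{\pi}. \tag{5}$$

Then any nonnegative splittings of $A$, taken in any order, satisfy

$$\delta(T)\ge\frac1{155}\min\Big\{1,\Big(\sum_{j=1}^q\delta(T_j)^{1/\gamma}\Big)^{\gamma}\Big\}. \tag{6}$$

For every $\varphi$, every $q$, and all prescribed lower bounds on the $\delta(T_j)$, this is optimal up to an absolute factor. Thus alternating $q$ equally slow splittings multiplies the gap by a number of order $q^\gamma$ in the worst case, until the gap is of order one. The norm in (6) is the sum of the gaps for symmetric matrices, and it tends to the maximum in (4) as $\varphi\to\pi/2$.

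The constant in (6) is not optimized, so (6) improves on (4) only when many slow splittings are alternated. We do not know whether (6) extends to monotone matrices that are not M-matrices.

Section 2 contains the notation and some facts about M-matrices. In Section 3 we prove (6) and its optimality. In Section 4 we treat the parallel methods of [3, 4] with scalar weighting matrices, and we show that Model 1 of [4] can be faster than Model 2 by an unbounded factor.

## 2. Preliminary results

Inequalities between vectors or matrices are entrywise. We write $\langle x,y\rangle=x^\top y$ and $\|x\|_{1/\gamma}=(\sum_j|x_j|^{1/\gamma})^\gamma$. For $B\subseteq\{1,\dots,n\}$, with complement $B^c$, the vector $x_B$ agrees with $x$ on $B$ and vanishes on $B^c$. Throughout,

$$G=A^{-1}.$$

The matrix $A$ is **monotone** if $G\ge0$. It is a **nonsingular M-matrix** if, in addition, its off-diagonal entries are nonpositive. In that case its principal submatrices are nonsingular M-matrices, and so is every matrix $M\ge A$ with nonpositive off-diagonal entries. If $A$ is also irreducible, then $G>0$ (see Berman and Plemmons [2, Chapter 6]). We regard matrices of order one as irreducible.

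We use the terminology of Woźnicki [12] and of [4].

**Definition 1.** A splitting $A=M-N$ with $M$ nonsingular and $M^{-1}\ge0$ is

- **regular** if $N\ge0$;
- **weak nonnegative of the first type** if $M^{-1}N\ge0$;
- **weak nonnegative of the second type** if $NM^{-1}\ge0$;
- **nonnegative** if it is weak nonnegative of both types.

Every regular splitting is nonnegative. A splitting is determined by its iteration matrix $T=M^{-1}N$, since $M^{-1}=(I-T)G$. Moreover,

$$NM^{-1}=I-AM^{-1}=ATG,\qquad G-M^{-1}=TG=GNM^{-1}. \tag{7}$$

**Definition 2.** Let $0\le\varphi<\pi/2$. A real matrix $A$ is **$\varphi$-sectorial** if, for every complex vector $x$,

$$x^*Ax\in\Sigma_\varphi=\{re^{\mathrm i\theta}: r\ge0,\ |\theta|\le\varphi\}.$$

The number $\gamma\in(0,1]$ is always related to $\varphi$ by (5).

This property passes to $A^\top$, to principal submatrices, and to $A^{-1}$. A nonsingular matrix is $0$-sectorial exactly when it is symmetric positive definite.

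For every nonsingular M-matrix there is a positive diagonal matrix $D$ such that $DA+A^\top D$ is positive definite [2, Chapter 6], and then $DA$ is $\varphi$-sectorial for some $\varphi<\pi/2$. Multiplying (2) by $D$ changes neither the iteration matrices nor the types of the splittings. So our results apply to every nonsingular M-matrix, with the angle of any such scaling.

The first lemma is essentially contained in [4, Theorems 2 and 11].

**Lemma 1.** *Let $A$ be monotone, and let $T$ be a product or a convex combination of iteration matrices of weak nonnegative splittings of the same type. Then $\rho(T)<1$, and $T$ is the iteration matrix of a weak nonnegative splitting of that type. The same holds for nonnegative splittings.*

*Proof.* Put $R=(I-T)G$ and $S=ATG$, and define $R_j$ and $S_j$ from $T_j$ in the same way. The condition $T\ge0$, or $S\ge0$, is preserved by both operations. For $T=T_2T_1$ we have

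$$R=R_2+T_2R_1=R_1+R_2S_1,$$

and $R$ depends affinely on $T$. Hence in every case $R$ is nonnegative and has no zero row or column.

Let $\mathbf 1=(1,\dots,1)^\top$. Then $TG\mathbf 1<G\mathbf 1$ and $\mathbf 1^\top GS<\mathbf 1^\top G$. Since $T\ge0$ or $S\ge0$, it follows that $\rho(T)<1$. So $R$ is nonsingular, and we take $M=R^{-1}$. $\square$

**Lemma 2.** *Let the nonsingular M-matrix $A$ be block triangular, and let $A=M-N$ be weak nonnegative of either type. Then $M$ and $N$ have the same block triangular form, and their diagonal blocks give splittings of the same type of the diagonal blocks of $A$.*

*Proof.* By (7), $0\le M^{-1}\le G$. So $M^{-1}$ is block triangular, and the assertions follow. $\square$

Lemma 2 lets us assume that $A$ is irreducible in Theorems 1 and 4. Indeed, put $A$ in Frobenius normal form and pass to a diagonal block on which the spectral radius of the product or convex combination $T$ is attained. This preserves $\delta(T)$ and sectoriality, and it does not decrease any $\delta(T_j)$.

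The next lemma is the matrix form of two classical tools of potential theory, the maximum principle and balayage.

**Lemma 3.** *Let $A$ be a nonsingular M-matrix.*

*(i) If for each $i$ either $x_i\le0$ or $(Ax)_i\le0$, then $x\le0$.*

*(ii) For every set $B$ there is a matrix $\Pi_B$ such that, for all $a$, the vector $\Pi_Ba$ vanishes on $B^c$ and $G\Pi_Ba$ agrees with $Ga$ on $B$. If $a\ge0$, then*

$$\Pi_Ba\ge a_B,\qquad G\Pi_Ba\le Ga.$$

*Proof.* (i) Suppose that $C=\{i:x_i>0\}$ is nonempty. On $C$ we have $Ax_C\le Ax\le0$. The principal submatrix indexed by $C$ is monotone, so $x_C\le0$, a contradiction.

(ii) Let $x$ be the unique vector that vanishes on $B$ and satisfies $Ax=a$ on $B^c$. Put $\Pi_Ba=a-Ax$, so that $G\Pi_Ba=Ga-x$. If $a\ge0$, then $x\ge0$, and hence $Ax\le0$ on $B$. $\square$

We finish with a construction used in all the estimates. Let $A$ be an irreducible nonsingular M-matrix, let $f\ge0$ be nonzero, and put $z=Gf>0$. The irreducible matrix $A-\operatorname{diag}(f_i/z_i)$ has nonpositive off-diagonal entries and annihilates $z$. By the Perron–Frobenius theorem it has a left null vector $w>0$. With $g=A^\top w$ and a suitable normalization of $w$, we obtain

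$$z=Gf>0,\quad w=G^\top g>0,\quad g_iz_i=w_if_i\ge0,\quad \langle w,f\rangle=\langle g,z\rangle=1. \tag{8}$$

These vectors define the inner product

$$[x,y]=\sum_{i=1}^n\frac{w_i}{z_i}\,x_iy_i.$$

For every set $B$ we have $\langle w,\Pi_Bf\rangle=\langle g,G\Pi_Bf\rangle$ and $\langle g_B,G\Pi_Bf\rangle=\langle g_B,z\rangle=\langle w,f_B\rangle$. Therefore

$$\langle w,\Pi_Bf-f_B\rangle=\langle g_{B^c},G\Pi_Bf\rangle. \tag{9}$$

## 3. Sequential alternating iterative methods

### 3.1. Technical results

Three estimates are needed. Lemma 4 bounds the gap of one splitting by a quadratic form in the inner product $[\cdot,\cdot]$. Lemma 5 adds up such forms along a global iteration, and it is the source of the exponent $\gamma$. It works in the Euclidean inner product, where the sector condition is available, and Lemma 6 provides the passage from one inner product to the other.

The truncation in the first half of the next proof follows an idea of Grigor'yan and Verbitsky [5, Lemma 2.5]. Its second half, and Lemma 6, are nonsymmetric estimates in the spirit of the strong capacitary inequalities of Maz'ya [6].

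**Lemma 4.** *Let $A$ be an irreducible nonsingular M-matrix, with $f,z,w,g$ as in (8). If $A=M-N$ is a nonnegative splitting, then for every $a\ge0$*

$$\delta(M^{-1}N)\,\langle w,a\rangle^2\le6.3\,[a,M^{-1}a].$$

*Proof.* Put $t=\delta(M^{-1}N)>0$. Let $v\ge0$ be a left Perron vector of $M^{-1}N$, and let $y=G^\top v>0$. Then $v^\top M^{-1}=t\,y^\top$. For $s>0$ define

$$B(s)=\{i:y_i\le sw_i\},\qquad h(s)=\Pi_{B(s)}f,\qquad J=\int_0^\infty\langle y,h(s)\rangle\,\frac{ds}{s^2}.$$

Since $h(s)=0$ for small $s$ and $h(s)=f$ for large $s$, we have $0<J<\infty$.

For $\lambda>0$ let $L(\lambda)=\{i:(M^{-1}a)_i\le\lambda z_i\}$, and put $a'=a_{L(\lambda)\cap B(s)}$. Consider the vector

$$x=M^{-1}a'-\lambda Gh(s).$$

On $L(\lambda)\cap B(s)$ we have $x\le M^{-1}a-\lambda z\le0$. Outside this set $a'$ vanishes, so there

$$Ax=a'-NM^{-1}a'-\lambda h(s)\le0.$$

By Lemma 3(i), $x\le0$. Multiplying by $v^\top$ gives $t\langle y,a'\rangle\le\lambda\langle y,h(s)\rangle$. We integrate against $ds/s^2$, noting that $i\in B(s)$ exactly when $s\ge y_i/w_i$, and obtain

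$$t\,\langle w,a_{L(\lambda)}\rangle\le\lambda J.$$

With $m=\langle w,a\rangle$, it follows that

$$[a,M^{-1}a]=\int_0^\infty\big(m-\langle w,a_{L(\lambda)}\rangle\big)\,d\lambda\ge\int_0^{tm/J}\Big(m-\frac{\lambda J}{t}\Big)d\lambda=\frac{tm^2}{2J}. \tag{10}$$

It remains to bound $J$. The vector $h(s)-f_{B(s)}$ is nonnegative and is supported where $y\le sw$. So (9) and $Gh(s)\le z$ give

$$
\begin{aligned}
\langle y,h(s)\rangle&\le\langle y,f_{B(s)}\rangle+s\langle g_{B(s)^c},Gh(s)\rangle\\
&\le\langle y,f_{B(s)}\rangle+s\langle g_{B(3s)\setminus B(s)},z\rangle+s\langle u,h(s)\rangle,
\end{aligned}\tag{11}
$$

where $u=G^\top g_{B(3s)^c}$. On $B(3s)^c$ we have $u\le w\le y/(3s)$. On $B(3s)$ we have $A^\top(u-y/(3s))=-v/(3s)\le0$. By Lemma 3(i) applied to $A^\top$, the inequality $u\le y/(3s)$ holds everywhere. Hence the last term of (11) is at most $\langle y,h(s)\rangle/3$.

Now integrate (11) against $ds/s^2$. By (8), the first term gives $\sum_iw_if_i=1$, and the second gives $\ln3\sum_ig_iz_i=\ln3$. Thus $J\le1+\ln3+J/3$, that is,

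$$2J\le3(1+\ln3)<6.3.$$

The lemma follows from (10). $\square$

The proof of the next lemma uses a one-sided form of the integral representation of $|s|^\beta$ employed by Schoenberg [10].

**Lemma 5.** *Let $G$ be $\varphi$-sectorial. Let $a^{(0)},\dots,a^{(q)}$ be real vectors, put $\Delta^{(j)}=a^{(j-1)}-a^{(j)}$, and assume that*

$$\langle a^{(k)},G\Delta^{(j)}\rangle\ge0,\qquad 0\le k\le q,\quad 1\le j\le q. \tag{12}$$

*Then the numbers $\omega_j=\langle a^{(j-1)},G\Delta^{(j)}\rangle$ satisfy*

$$\|\omega\|_{1/\gamma}\le4\,\langle a^{(0)},G(a^{(0)}-a^{(q)})\rangle.$$

*Proof.* We may assume that $\omega\ne0$. We may also assume that $\varphi>0$, since the case $\varphi=0$ follows by continuity. Put $\beta=1-\gamma=2\varphi/\pi\in(0,1)$. For real $s$,

$$\int_0^\infty(1-e^{-\mathrm is\xi})\,\frac{d\xi}{\xi^{1+\beta}}=\frac{\Gamma(1-\beta)}{\beta}\,|s|^\beta e^{\mathrm i\varphi\operatorname{sgn}s}. \tag{13}$$

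Let $0=s_0\le s_1\le\dots\le s_q=1$, and let $c^{(0)},\dots,c^{(q)}$ be real vectors with sum zero. For $x(\xi)=\sum_je^{\mathrm is_j\xi}c^{(j)}$ we have

$$x(\xi)^*Gx(\xi)=-\sum_{j,k}\big(1-e^{-\mathrm i(s_k-s_j)\xi}\big)\langle c^{(k)},Gc^{(j)}\rangle\in\Sigma_\varphi.$$

Since $\Sigma_\varphi$ is a closed convex cone, (13) shows that $X_+e^{\mathrm i\varphi}+X_-e^{-\mathrm i\varphi}\in\Sigma_\varphi$, where

$$X_\pm=-\sum_{\pm(k-j)>0}|s_k-s_j|^\beta\langle c^{(k)},Gc^{(j)}\rangle.$$

The numbers $e^{\pm\mathrm i\varphi}$ are linearly independent over the reals and generate $\Sigma_\varphi$. Hence $X_+\ge0$, that is,

$$\sum_{j<k}(s_k-s_j)^\beta\langle c^{(k)},Gc^{(j)}\rangle\le0. \tag{14}$$

Now put $m^{(0)}=m^{(q+1)}=a^{(0)}$ and $m^{(j)}=\frac12(a^{(j-1)}+a^{(j)})$ for $1\le j\le q$. Take $c^{(j)}=m^{(j)}-m^{(j+1)}$. These vectors have sum zero and, with $\Delta^{(0)}=0$,

$$c^{(j)}=\tfrac12(\Delta^{(j)}+\Delta^{(j+1)}),\qquad 0\le j<q.$$

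Summation by parts in $k$ turns (14) into

$$\sum_{j=0}^{q-1}\sum_{k=j+1}^{q}\big((s_k-s_j)^\beta-(s_{k-1}-s_j)^\beta\big)\langle m^{(k)},Gc^{(j)}\rangle\le\sum_{j=0}^{q-1}(1-s_j)^\beta\langle a^{(0)},Gc^{(j)}\rangle.$$

By (12), every term is nonnegative, and the right-hand side is at most $\langle a^{(0)},G(a^{(0)}-a^{(q)})\rangle$. On the left we keep only the terms with $k=j+1$, for which $\langle m^{(j+1)},Gc^{(j)}\rangle\ge\omega_{j+1}/4$. This gives

$$\sum_{j=1}^q(s_j-s_{j-1})^{1-\gamma}\omega_j\le4\,\langle a^{(0)},G(a^{(0)}-a^{(q)})\rangle.$$

For the choice $s_j-s_{j-1}=\omega_j^{1/\gamma}/\sum_k\omega_k^{1/\gamma}$, the left-hand side equals $\|\omega\|_{1/\gamma}$. $\square$

**Lemma 6.** *Let $A$ be an irreducible, $\varphi$-sectorial, nonsingular M-matrix, with $f,z,w,g$ as in (8). Put $C(s)=\{i:w_i>sz_i\}$. Then*

$$\int_0^\infty\langle\Pi_{C(s)}f,z\rangle\,ds\le6.$$

*Proof.* Fix $s>0$, and write $C=C(s)$, $h=\Pi_Cf$, and $u=s^{-1}g_{C^c}$. The vector $h-f_C$ is nonnegative and is supported where $z<w/s$. So (9) gives

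$$\langle h,z\rangle\le\langle f_C,z\rangle+\langle u,Gh\rangle.$$

Since $\langle2u-h,G(2u-h)\rangle\ge0$ and $\langle h,Gu\rangle\ge0$, we have

$$\langle u,Gh\rangle\le2\langle u,Gu\rangle+\tfrac12\langle h,Gh\rangle.$$

Here $\langle h,Gh\rangle=\langle h,z\rangle$ and $G^\top u\le w/s$. Consequently

$$\langle h,z\rangle\le2\langle f_C,z\rangle+4s^{-2}\langle g_{C^c},w\rangle.$$

An index $i$ belongs to $C(s)$ exactly when $s<w_i/z_i$. Hence the integral of the right-hand side is $2\langle w,f\rangle+4\langle g,z\rangle=6$. $\square$

### 3.2. Comparison results

We can now prove (6). As in [4, Theorem 3], some of the splittings may be only weak nonnegative.

**Theorem 1.** *Let $A$ be a $\varphi$-sectorial nonsingular M-matrix. Assume that the splittings (2) are weak nonnegative of the same type, and that those with $j\in\mathcal N$ are nonnegative. Let $T$ and $T_j$ be defined by (3), and put*

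$$\tau=\Big(\sum_{j\in\mathcal N}\delta(T_j)^{1/\gamma}\Big)^\gamma.$$

*Then*

$$\rho(T)^2\,\tau\le152\,\delta(T), \tag{15}$$

*and consequently $\delta(T)\ge\frac1{155}\min\{1,\tau\}$.*

*Proof.* By Lemmas 1 and 2 we may assume that all $\mu_j=1$ and that $A$ is irreducible.

Suppose first that the splittings are of the second type. Put $\rho=\rho(T)$ and $S_j=N_jM_j^{-1}\ge0$. Let $f\ge0$ be a Perron vector of $S_q\cdots S_1=ATG$, and take $z,w,g$ as in (8). Define

$$f^{(0)}=f,\qquad f^{(j)}=S_jf^{(j-1)}\ge0,\qquad z^{(j)}=Gf^{(j)}.$$

By (7),

$$d^{(j)}=z^{(j-1)}-z^{(j)}=M_j^{-1}f^{(j-1)}\ge0.$$

Thus $z=z^{(0)}\ge z^{(1)}\ge\dots\ge z^{(q)}=\rho z$. In particular, $\langle w,f^{(j-1)}\rangle=\langle g,z^{(j-1)}\rangle\ge\rho$. Put $\Omega_j=[f^{(j-1)},d^{(j)}]$. Lemma 4 with $a=f^{(j-1)}$ gives

$$\rho^2\,\delta(T_j)\le6.3\,\Omega_j,\qquad j\in\mathcal N. \tag{16}$$

Fix $s>0$, let $C=C(s)$ be as in Lemma 6, and put $a^{(j)}=\Pi_Cf^{(j)}$. These vectors are supported on $C$, where $Ga^{(j)}$ agrees with $z^{(j)}$. Hence

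$$\langle a^{(k)},G(a^{(j-1)}-a^{(j)})\rangle=\langle a^{(k)},d^{(j)}\rangle\ge\langle f^{(k)}_C,d^{(j)}\rangle\ge0.$$

So Lemma 5 applies, and it yields

$$\Big(\sum_{j=1}^q\langle f^{(j-1)}_{C(s)},d^{(j)}\rangle^{1/\gamma}\Big)^\gamma\le4(1-\rho)\,\langle\Pi_{C(s)}f,z\rangle.$$

On the other hand,

$$\Omega_j=\int_0^\infty\langle f^{(j-1)}_{C(s)},d^{(j)}\rangle\,ds.$$

By Minkowski's integral inequality and Lemma 6, $\|\Omega\|_{1/\gamma}\le24(1-\rho)$. Together with (16) this proves (15), because $24\cdot6.3<152$.

Now suppose that the splittings are of the first type. Then the splittings $A^\top=M_j^\top-N_j^\top$ are of the second type, have the same gaps, and are nonnegative for $j\in\mathcal N$. Taken in reverse order they give the iteration matrix $(ATG)^\top$. So (15) follows from the previous case.

Finally, if $\delta(T)<1/155$, then $152/\rho(T)^2<155$, and (15) gives $\delta(T)\ge\tau/155$. $\square$

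For nonnegative splittings, additional steps can only help. Let $X$ and $Y$ be products, possibly empty, of their iteration matrices. Then $X\ge0$ and $AYG\ge0$, and therefore

$$XYG-X(M_j^{-1}N_j)YG=XM_j^{-1}(AYG)\ge0. \tag{17}$$

This extends the bound to the nonstationary method of [4], in which the $j$th splitting is applied $\mu(j,k)$ times in the $k$th global iteration.

**Corollary 1.** *Let $A$ be a $\varphi$-sectorial nonsingular M-matrix. Assume that the splittings (2) are nonnegative with $\rho(M_j^{-1}N_j)\le1-t<1$, and that all $\mu(j,k)\ge1$. Then, for every initial vector,*

$$\limsup_{k\to\infty}\|x^{(k)}-A^{-1}b\|^{1/k}\le1-\tfrac1{155}\min\{1,q^\gamma t\}.$$

*Proof.* Let $T$ be given by (3) with all $\mu_j=1$, and let $F_k$ be the product of the first $k$ iteration matrices of the nonstationary method. Deleting factors by means of (17) gives $0\le F_kG\le T^kG$. Hence $\limsup\|F_k\|^{1/k}\le\rho(T)$, and Theorem 1 applies. $\square$

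### 3.3. Optimality of the bound

In this subsection all $\mu_j=1$ and indices are taken modulo $n\ge2$. Let $e_1,\dots,e_n$ be the unit vectors, and let $P$ be the cyclic permutation matrix with $Pe_j=e_{j+1}$. For $0<r<1$ and $0\le\gamma\le1$, consider

$$A=(I-rP)(I-rP^\top)^\gamma,\qquad N_j=r\,e_{j+1}e_j^\top,\qquad M_j=A+N_j, \tag{18}$$

for $j=1,\dots,n$, where the power is defined by the binomial series. As $r\to1$, the matrix $A$ tends to the periodic shifted Grünwald difference of order $1+\gamma$ (see Meerschaert and Tadjeran [7]).

Write $(1-x)^\gamma=1-\sum_{k\ge1}c_kx^k$ and $(1-x)^{-\gamma}=\sum_{k\ge0}u_kx^k$. Both sequences of coefficients are nonnegative and nonincreasing. Thus $G\ge0$, and

$$A=(1+\gamma r^2)I-rP-\sum_{k\ge1}(c_k-r^2c_{k+1})\,r^k(P^\top)^k.$$

So $A$ and all the $M_j$ are nonsingular M-matrices, and the splittings are regular.

The matrix $A$ is normal. Its eigenvalues have the form $\zeta\bar\zeta^{\,\gamma}$ with $\operatorname{Re}\zeta>0$, so their arguments are at most $(1-\gamma)\pi/2$ in modulus. Hence $A$ is $\varphi$-sectorial when $\gamma>0$.

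Since $G$ is circulant, the entries $\sigma_0=e_j^\top Ge_j$ and $\sigma_1=e_j^\top Ge_{j+1}$ do not depend on $j$. By the Sherman–Morrison formula,

$$T_j=rt\,Ge_{j+1}e_j^\top,\qquad t=\frac1{1+r\sigma_1}. \tag{19}$$

These matrices and their product $T=T_n\cdots T_1$ have rank one. Taking traces, we get

$$\delta(T_j)=t,\qquad\rho(T)=(r\sigma_0t)^n. \tag{20}$$

**Example 1.** For $\gamma=0$ we have $\sigma_0=1/(1-r^n)$ and $\sigma_1=r^{n-1}/(1-r^n)$. Then (20) gives $\rho(T)=\rho(T_j)=r^n$ for all $j$. So a global iteration with $n$ regular splittings of an M-matrix may be no faster than a single step with any one of them.

**Theorem 2.** *Let $0\le\varphi<\pi/2$, $q\ge2$, and $0<t<1$. For $n=q$ and a suitable $r$, the $q$ regular splittings (18) of the $\varphi$-sectorial nonsingular M-matrix $A$ satisfy*

$$\delta(T_1)=\dots=\delta(T_q)=t,\qquad\delta(T)\le3\,q^\gamma t.$$

*Proof.* The number $t$ in (19) depends continuously on $r$ and tends to $1$ as $r\to0$. It tends to $0$ as $r\to1$, because $G\ge(I-rP)^{-1}$. So it takes the prescribed value.

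Write

$$(I-rP^\top)^{-\gamma}=\sum_{k=0}^{n-1}U_k(P^\top)^k,\qquad U_k=\sum_{l\ge0}u_{k+ln}\,r^{k+ln},$$

and put $\varepsilon=U_0-1\ge0$. Since the $u_k$ are nonincreasing, $U_k\le u_k+\varepsilon$. We compare diagonal entries in the identities

$$(I-rP)G=(I-rP^\top)^{-\gamma},\qquad(1-r^n)G=\sum_{k=0}^{n-1}r^kP^k(I-rP^\top)^{-\gamma}.$$

The first gives $\sigma_0-r\sigma_1=1+\varepsilon$, and so we obtain

$$\frac1t=\sigma_0-\varepsilon,\qquad(1-r^n)\,\sigma_0=\sum_{k=0}^{n-1}r^kU_k. \tag{21}$$

We bound $\delta(T)$ in two ways. First, $\sigma_0t\ge1$, so $\delta(T)\le1-r^n$ by (20). Also

$$(1-r^n)\,\sigma_0\le\sum_{k=0}^{n-1}U_k=(1-r)^{-\gamma}\le\frac{n^\gamma}{1-r^n},$$

because $1-r^n\le n(1-r)$. Hence

$$(1-r^n)\,\delta(T)\le(1-r^n)^2\le n^\gamma/\sigma_0\le n^\gamma t. \tag{22}$$

Second, $\sum_{k=0}^{n-1}u_k=\prod_{i=1}^{n-1}(1+\gamma/i)\le2n^\gamma$. So (21) gives

$$(1-r)\,\sigma_0=\frac{\sum_{k<n}r^kU_k}{\sum_{k<n}r^k}\le\varepsilon+\frac{2n^\gamma}{nr^n}.$$

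By (20), (21), and Bernoulli's inequality,

$$\delta(T)\le n(1-r\sigma_0t)=nt\big((1-r)\sigma_0-\varepsilon\big).$$

Therefore $r^n\delta(T)\le2n^\gamma t$. Adding this to (22) completes the proof. $\square$

By grouping the splittings (18) we see that the norm in (6) is also the right one for unequal gaps.

**Theorem 3.** *Let $0\le\varphi<\pi/2$ and $t_1,\dots,t_q\in(0,1]$, and put $\tau=(\sum_jt_j^{1/\gamma})^\gamma$. There are a $\varphi$-sectorial nonsingular M-matrix and $q$ regular splittings of it such that*

$$\delta(T_j)\ge t_j\quad(j=1,\dots,q),\qquad\delta(T)\le470\min\{1,\tau\}.$$

*Proof.* If $\tau\ge1/155$, take $A=M_j=I$. Otherwise $155\,t_j<1$ for all $j$. For small $t>0$ put

$$\ell_j=\big\lceil(155\,t_j/t)^{1/\gamma}\big\rceil,\qquad n=\ell_1+\dots+\ell_q.$$

Take the $n$ splittings with gap $t$ given by Theorem 2, and divide them into consecutive groups of sizes $\ell_1,\dots,\ell_q$. Let $\widetilde T_j$ be the product of the iteration matrices in the $j$th group. By Theorem 1,

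$$\delta(\widetilde T_j)\ge\tfrac1{155}\min\{1,\ell_j^\gamma t\}\ge t_j.$$

By Lemma 1, $\widetilde T_j$ is the iteration matrix of a nonnegative splitting $A=\widetilde M_j-\widetilde N_j$. By (19), $\widetilde T_j=\kappa\,Ge_ke_i^\top$ for some $\kappa>0$ and some $i,k$. Therefore

$$\widetilde N_j=A(I-\widetilde T_j)^{-1}\widetilde T_j=\frac{\kappa}{\delta(\widetilde T_j)}\,e_ke_i^\top\ge0,$$

and this splitting is regular. Finally, $\delta(\widetilde T_q\cdots\widetilde T_1)\le3n^\gamma t$ by Theorem 2, and $3n^\gamma t\to465\,\tau$ as $t\to0$. $\square$

## 4. Parallel synchronous alternating iterative methods

A multisplitting $\{(M_l,N_l,E_l)\}_{l=1}^p$, in the sense of O'Leary and White [9], consists of $p$ splittings of $A$ and nonnegative diagonal weighting matrices $E_l$ with sum $I$. It is called nonnegative if all its splittings are. As in the comparison result [4, Theorem 15], we take scalar weights $E_l=\alpha_lI$. The stationary version of Model A of Bru, Elsner, and Neumann [3] then has the iteration matrix

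$$H=\sum_{l=1}^p\alpha_lT_l,\qquad T_l=(M_l^{-1}N_l)^{\mu_l},\quad\mu_l\ge1.$$

For this method the weighted gaps add, up to a constant, whatever the angle.

**Theorem 4.** *Let $A$ be a nonsingular M-matrix. If the multisplitting is nonnegative and $E_l=\alpha_lI$ for $l=1,\dots,p$, then*

$$\delta(H)\ge\frac1{6.3}\sum_{l=1}^p\alpha_l\,\delta(T_l).$$

*Proof.* By Lemmas 1 and 2 we may assume that all $\mu_l=1$ and that $A$ is irreducible. Let $f\ge0$ be a Perron vector of $AHG=\sum_l\alpha_lN_lM_l^{-1}$, and take $z,w,g$ as in (8). Then

$$\sum_l\alpha_lM_l^{-1}f=(I-H)z=\delta(H)\,z.$$

Lemma 4 with $a=f$ gives

$$\sum_l\alpha_l\,\delta(T_l)\le6.3\sum_l\alpha_l[f,M_l^{-1}f]=6.3\,\delta(H)\,[f,z]=6.3\,\delta(H).\qquad\square$$

Now consider $q$ multisplittings, made up of the splittings $A=M_{j,l}-N_{j,l}$. Put $T_{j,l}=(M_{j,l}^{-1}N_{j,l})^{\mu(j,l)}$ with $\mu(j,l)\ge1$, and $t_{j,l}=\delta(T_{j,l})$. In Model 1 of [4] the processors combine their results after every stage, with weights $\alpha_{j,l}$. In Model 2 they do so only after the last stage, with weights $\alpha_l$. The stationary iteration matrices are

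$$T_{\mathrm I}=\Big(\sum_{l=1}^p\alpha_{q,l}T_{q,l}\Big)\cdots\Big(\sum_{l=1}^p\alpha_{1,l}T_{1,l}\Big),\qquad T_{\mathrm{II}}=\sum_{l=1}^p\alpha_l\,T_{q,l}\cdots T_{1,l}.$$

**Corollary 2.** *Let $A$ be a $\varphi$-sectorial nonsingular M-matrix. If the $q$ multisplittings are nonnegative and have scalar weights, then*

$$\delta(T_{\mathrm I})\ge\frac1{1000}\min\Big\{1,\Big(\sum_{j=1}^q\Big(\sum_{l=1}^p\alpha_{j,l}\,t_{j,l}\Big)^{1/\gamma}\Big)^\gamma\Big\},$$

$$\delta(T_{\mathrm{II}})\ge\frac1{1000}\sum_{l=1}^p\alpha_l\min\Big\{1,\Big(\sum_{j=1}^qt_{j,l}^{1/\gamma}\Big)^\gamma\Big\}.$$

*Proof.* By Lemma 1, each factor of $T_{\mathrm I}$ and each product $T_{q,l}\cdots T_{1,l}$ is the iteration matrix of a nonnegative splitting. For Model 1 apply Theorem 4 and then Theorem 1. For Model 2 apply them in the opposite order. In both cases use $155\cdot6.3<1000$. $\square$

If all processors use the same splittings and numbers of steps, both models reduce to the sequential method. So, by Theorem 2, the exponent $\gamma$ in Corollary 2 cannot be increased.

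In the experiments of [4, Section 6], which use nonscalar weights, the splittings are assigned cyclically to the processors, and Model 1 needs fewer iterations than Model 2. The last example shows that, for a cyclic assignment with scalar weights, the advantage can be arbitrarily large.

**Example 2.** Take the matrix and the $q$ splittings of Theorem 2 with $\varphi>0$, and let $T=T_q\cdots T_1$. Let $p=q$, let all weights be $1/q$, and put $T_{j,l}=T_{j+l-1}$, with indices modulo $q$.

Then $T_{\mathrm I}=(q^{-1}\sum_jT_j)^q$, and Theorem 4 gives

$$\rho(T_{\mathrm I})\le(1-t/6.3)^q.$$

Each product $T_{q,l}\cdots T_{1,l}$ is obtained from $T^2$ by deleting factors. By (17), $T_{\mathrm{II}}^kG\ge T^{2k}G\ge0$ for all $k$, and therefore

$$\rho(T_{\mathrm{II}})\ge\rho(T)^2\ge1-6q^\gamma t.$$

The two models make the same number of local iterations with the same splittings, and yet

$$\liminf_{t\to0}\frac{\delta(T_{\mathrm I})}{\delta(T_{\mathrm{II}})}\ge\frac{q^{2\varphi/\pi}}{38}.$$

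## References

1. M. Benzi and D. B. Szyld, *Existence and uniqueness of splittings for stationary iterative methods with applications to alternating methods*, Numer. Math. **76** (1997), 309–321.
2. A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, SIAM, Philadelphia, 1994.
3. R. Bru, L. Elsner, and M. Neumann, *Models of parallel chaotic iteration methods*, Linear Algebra Appl. **103** (1988), 175–192.
4. J.-J. Climent, C. Perea, L. Tortosa, and A. Zamora, *Sequential and parallel synchronous alternating iterative methods*, Math. Comp. **73** (2004), 691–717.
5. A. Grigor'yan and I. Verbitsky, *Pointwise estimates of solutions to nonlinear equations for nonlocal operators*, arXiv:1707.09596.
6. V. G. Maz'ya, *Strong capacity-estimates for "fractional" norms*, Zap. Nauchn. Sem. LOMI **70** (1977), 161–168.
7. M. M. Meerschaert and C. Tadjeran, *Finite difference approximations for fractional advection–dispersion flow equations*, J. Comput. Appl. Math. **172** (2004), 65–77.
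8. A. K. Nandi, J. K. Sahoo, and D. Mishra, *Three-step alternating iterations for index one matrices*, arXiv:1811.12246.
9. D. P. O'Leary and R. E. White, *Multi-splittings of matrices and parallel solution of linear systems*, SIAM J. Algebraic Discrete Methods **6** (1985), 630–640.
10. I. J. Schoenberg, *Metric spaces and positive definite functions*, Trans. Amer. Math. Soc. **44** (1938), 522–536.
11. V. Shekhar and P. Sharma, *Additional results on convergence and semiconvergence of three-step alternating iteration scheme for singular linear systems*, arXiv:2305.04569.
12. Z. I. Woźnicki, *Nonnegative splitting theory*, Japan J. Indust. Appl. Math. **11** (1994), 289–342.
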